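# A Pathwise Proof of the e-Chain Property for the Bivariate Conditional Poisson INGARCH Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piancastelli, Barreto-Souza and Ombao (2020) state that the conditional mean of their bivariate conditional Poisson (BCP) INGARCH process is an e-chain whenever $\|A\|_p<1$. We prove this under the weaker condition $\rho(A)<1$, with no restriction on the other parameters. The idea is that, when all trajectories are driven by the same Poisson processes, nearby initial values produce identical counts forever. This gives a half-page proof on a parameter range containing all of their applications, and a growth dichotomy covers the explosive parameters. Stationarity and ergodicity follow under $\rho(A+B)<1$ alone. We also show that the original argument rests on a false inequality, and that the equicontinuity cannot be made uniform over the whole state space.

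***Keywords:*** Coupling; Count time series; Equicontinuity; Ergodicity; Stability theory.

## 1 Introduction

Likelihood inference for count time series relies on stationarity and ergodicity. For INGARCH models these properties are delicate, because the conditional mean is a Markov chain that is usually not irreducible. One substitute for irreducibility is the e-chain property (Meyn and Tweedie, 2009), which asks that the iterates of the transition kernel be equicontinuous.

Liu (2012) took this route for a bivariate Poisson model. Piancastelli, Barreto-Souza and Ombao (2020), hereafter PBO, followed it for the BCP-INGARCH process, and their Theorem 2.5 is the subject of this paper. Their proof combines a total variation bound with an induction from Liu's thesis. The bound is incorrect, as we explain in Subsection 2.3.

The closest earlier arguments couple two copies of a process so that their counts agree while the means approach each other; see Neumann (2011), Doukhan and Neumann (2019) and Doukhan et al. (2020). Douc et al. (2013) allow a weight in the coupling estimate, which makes their work the nearest to ours. These papers prove ergodicity under contraction or drift conditions, whereas the theorem of PBO places no condition on $B$.

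We use an almost sure version of this coupling. The counts are represented through Poisson processes, as in Fokianos et al. (2009) and Debaly and Truquet (2019). By the Borel–Cantelli lemma, a trajectory stays polynomially far from the jumps of these processes, a device familiar from dynamical systems with singularities. A perturbation of the initial value decays geometrically, so it never crosses a jump. For explosive parameters we also borrow the monotone construction of Loynes (1962) and the logarithmic growth criterion for branching processes in random environments (Athreya and Karlin, 1971).

The extent of the simplification is as follows. When $\rho(A)\rho(A+B)<1$, which includes every case in which PBO apply their theorem, the proof takes half a page and needs neither total variation estimates nor Liu's results. Arbitrary $B$ requires Subsection 2.2 as well, and the whole is then longer than the invalid printed argument. We know of no earlier valid proof of the full statement. Our comments refer to the arXiv version of PBO; we have not consulted the later journal version or Liu's thesis.

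Section 2 defines the model, proves the stability results and discusses the earlier argument. Section 3 contains concluding remarks.

## 2 Bivariate conditional Poisson INGARCH process

Let $\phi\in\mathbb R$ and $c=e^\phi-1$. A pair $(Z_1,Z_2)$ has the distribution $\mathrm{BCP}(\lambda_1,\lambda_2,\phi)$ if $Z_1$ is Poisson with mean $\lambda_1$ and, given $Z_1$, the variable $Z_2$ is Poisson with mean $\lambda_2e^{\phi Z_1-c\lambda_1}$. This is the distribution of Berkhout and Plug (2004), parameterized by its mean $(\lambda_1,\lambda_2)$. A Poisson variable with mean zero is zero.

**Definition 2.1.** Let $\omega\in(0,\infty)^2$, and let $A=(\alpha_{ij})$ and $B=(\beta_{ij})$ be non-negative $2\times2$ matrices. In the BCP-INGARCH process, $Y_t$ has conditional distribution $\mathrm{BCP}(\lambda_{1t},\lambda_{2t},\phi)$ given the past, and
$$\lambda_{t+1}=\omega+A\lambda_t+BY_t. \tag{1}$$

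We realize all initial values on one probability space. Let $N_t,N_t'$, $t\in\mathbb Z$, be independent unit-rate Poisson processes, and put $M_t(u)=\exp\{\phi N_t(u)-cu\}$, which has mean one. For $z\in[0,\infty)^2$, run (1) from $\lambda_0^z=z$ with
$$Y_{1t}^z=N_t(\lambda_{1t}^z),\qquad \mu_t^z=\lambda_{2t}^zM_t(\lambda_{1t}^z),\qquad Y_{2t}^z=N_t'(\mu_t^z). \tag{2}$$

### 2.1 Stability theory

We write $\rho$ for the spectral radius, $|\cdot|$ for a norm, and $e_1=(1,0)^\top$. Inequalities between vectors are entrywise. Let $b_1,b_2$ be the columns of $B$. Then $G=A+b_1e_1^\top$ is the mean matrix of (1) when the second count is switched off.

Let $\mathcal H$ be the set of continuous, compactly supported functions on $[0,\infty)^2$, and put $P^kg(z)=E\,g(\lambda_k^z)$. The chain is an *e-chain* if, for each $g\in\mathcal H$, the family $\{P^kg\}_{k\ge0}$ is equicontinuous on compact sets (Meyn and Tweedie, 2009, Section 6.4). Equivalently, $\sup_k|P^kg(z)-P^kg(x)|\to0$ as $z\to x$, for every $x$.

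**Theorem 2.2.** *If $\rho(A)<1$, and in particular if $\|A\|_p<1$ for some $p\in[1,\infty]$, then $\{\lambda_t\}$ is an e-chain.*

*Proof.* Fix $x$ and $g\in\mathcal H$. Suppose that $u_t\ge0$ is independent of $N_t$ for each $t$. Then $N_t$ jumps within $(1+t)^{-2}$ of $u_t$ with probability at most $2(1+t)^{-2}$, and exactly at $u_t$ with probability zero. By the Borel–Cantelli lemma, there is almost surely a random $\xi\in(0,1)$ such that
$$N_t\text{ has no jump within }\xi(1+t)^{-2}\text{ of }u_t,\qquad t\ge0. \tag{3}$$
Apply this to $N_t$ at $\lambda_{1t}^x$ and to $N_t'$ at $\mu_t^x$. Since $E\,M_t(\lambda_{1t}^x)=1$, we may decrease $\xi$ so that also $M_t(\lambda_{1t}^x)\le\xi^{-1}(1+t)^2$ for all $t$.

Suppose that the counts started from $z$ and $x$ agree before time $t$. Then $\lambda_t^z-\lambda_t^x$ equals $\delta=A^t(z-x)$. If $|\delta_1|\le\xi(1+t)^{-2}$, the first counts agree at time $t$, and
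$$|\mu_t^z-\mu_t^x|=M_t(\lambda_{1t}^x)\,\big|\delta_2e^{-c\delta_1}+\lambda_{2t}^x(e^{-c\delta_1}-1)\big|\le e^{|c|}\xi^{-1}(1+t)^2\big(|\delta_2|+|c\delta_1|\lambda_{2t}^x\big).$$
Hence both counts agree at time $t$ provided that
$$|\delta_1|+|\delta_2|+|c\delta_1|\lambda_{2t}^x\le e^{-|c|}\xi^2(1+t)^{-4}. \tag{4}$$

For $z$ near $x$, (4) holds up to any given time. Thus each map $z\mapsto\lambda_k^z$ is almost surely continuous at $x$, and $P^k$ preserves bounded continuous functions. Moreover, on the event that
$$c\,|e_1^\top A^t|\,\lambda_{2t}^x\to0\quad\text{geometrically}, \tag{5}$$
inequality (4) holds for all $t$ at once when $z$ is near $x$. Then $\lambda_k^z-\lambda_k^x=A^k(z-x)$ for all $k$, and uniform continuity of $g$ gives
$$\sup_k|g(\lambda_k^z)-g(\lambda_k^x)|\to0\quad\text{as }z\to x. \tag{6}$$
By bounded convergence, the theorem follows whenever (6) holds almost surely.

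If $\rho(A)\rho(A+B)<1$, choose $R>\max\{1,\rho(A+B)\}$ with $R\rho(A)<1$. From $E\lambda_{t+1}^x=\omega+(A+B)E\lambda_t^x$ we get $E\sum_tR^{-t}\lambda_{2t}^x<\infty$. So (5) holds almost surely, and this case is complete. Condition (5) also holds trivially if $\phi\,e_1^\top A^2=0$.

In the remaining cases $\rho(A+B)>1$ and $\phi\,e_1^\top A^2\ne0$, and we use the two propositions proved in Subsection 2.2. If $\rho(G)\ge1$, Proposition 2.5 gives $P^kg\to0$ uniformly, which suffices because each $P^kg$ is continuous. If $\rho(G)<1$, apply Proposition 2.6 with $e^{2\epsilon}\rho(A)<1$. Its first alternative gives (5). Its second gives $g(\lambda_k^z)=0$ for all large $k$ and all $z$ in a neighborhood of $x$, and continuity of the finitely many other terms gives (6). ∎

**Remark 2.3.** PBO obtain a unique stationary solution when $\rho(A+B)<1$ and $\|A\|_p<1$, and ergodicity when $\|A\|_p+2^{1-1/p}\|B\|_p<1$. The next result contains both statements, and it does not use Subsection 2.2. Its uniqueness argument is the usual one for an e-chain with a reachable point.

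**Corollary 2.4.** *If $\rho(A+B)<1$, then $\{(Y_t,\lambda_t)\}$ has a unique stationary distribution, and the stationary process is ergodic.*

*Proof.* Here $\rho(A)\le\rho(A+B)<1$. The chain $\{\lambda_t\}$ is Feller and has bounded means, so the Krylov–Bogolyubov argument gives an invariant law.

Let $g\in\mathcal H$. By Theorem 2.2 and the Arzelà–Ascoli theorem, a subsequence of $n^{-1}\sum_{k<n}P^kg$ converges pointwise to a bounded continuous $h$ with $Ph=h$. Under any invariant law $\pi$, the process $h(\lambda_t)$ is a martingale with constant second moment, so it is almost surely constant in $t$.

From any state $y$, the first $n$ count vectors vanish with positive probability. In that case $\lambda_n=\lambda^*+A^n(y-\lambda^*)$, where $\lambda^*=(I-A)^{-1}\omega$. Letting $n\to\infty$ gives $h(y)=h(\lambda^*)$ for $\pi$-almost every $y$. Hence $\int g\,d\pi=\int h\,d\pi=h(\lambda^*)$, which determines $\pi$.

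The law of $\lambda_t$ determines that of $(Y_t,\lambda_t)$. Finally, a Markov chain with a unique invariant law is ergodic under that law; see, for example, the proof of Proposition 10 in the arXiv version of Douc et al. (2013). ∎

### 2.2 Explosive parameters

We now show that a trajectory growing too fast for (5) leaves every compact set.

**Proposition 2.5.** *If $\rho(A)<1\le\rho(G)$, then $\sup_z|P^kg(z)|\to0$ for every $g\in\mathcal H$.*

*Proof.* Take a non-zero $v\ge0$ with $v^\top G=\rho(G)v^\top$. We have $v_1>0$, since otherwise $\rho(G)=\alpha_{22}<1$. Put $K=1+(v^\top b_1)^2/v_1$. Dropping $Y_{2t}$ from (1) and using $1-e^{-s}\ge s-s^2$ gives, for $\theta>0$,
$$E\big(e^{-\theta v^\top\lambda_{t+1}}\mid\lambda_t\big)\le\exp\{-\theta v^\top\omega-(\theta-K\theta^2)v^\top\lambda_t\}.$$
The numbers $\theta_j=1/(2Kj)$ satisfy $\theta_j-K\theta_j^2\ge\theta_{j+1}$. By iteration,
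$$E\,e^{-\theta_1v^\top\lambda_k^z}\le\exp\{-v^\top\omega\,(\theta_1+\dots+\theta_k)\}\to0.$$
Since $|g(y)|$ is at most a multiple of $e^{-\theta_1v^\top y}$, the result follows. ∎

**Proposition 2.6.** *Suppose that $\phi\,e_1^\top A^2\neq0$ and $\rho(G)<1<\rho(A+B)$. Fix $x$ and $\epsilon>0$. Almost surely, either*

*(i) $\lambda_{2t}^x\le e^{2\epsilon t}$ for all large $t$, or*

*(ii) $|\lambda_t^z|\to\infty$ uniformly for $z$ in some neighborhood of $x$.*

*Proof.* **Step 1: bounds on the noise.** For a unit-rate Poisson process $N$ and $j\in\mathbb Z$,
$$E\sup_{u\le2^j}|N(u)-u|\le2\min(2^j,2^{j/2}),$$
where the second bound is Doob's inequality. Summing over dyadic intervals shows that $\sup_{u>0}u^{-2/3}|N(u)-u|$ is integrable. Also, with $\kappa=(e^{\phi/2}-1)^2/2>0$, the process $M_t(u)^{1/2}e^{\kappa u}$ is a mean-one martingale in $u$. Its supremum therefore exceeds $t^2$ with probability at most $t^{-2}$. By Borel–Cantelli, almost surely, for all large $t$ and all $u\ge0$,
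$$|N_t(u)-u|\le t^2u^{2/3},\qquad|N_t'(u)-u|\le t^2u^{2/3},\qquad M_t(u)\le t^4e^{-2\kappa u}. \tag{7}$$

From now on we choose the norm so that $\|G\|<1$, and we drop superscripts. All estimates hold for large $t$, uniformly over $|z-x|\le1$, and $C$ is a constant that may change. Since $\lambda_t\ge\omega$, (7) gives
$$\lambda_{t+1}=G\lambda_t+b_2Y_{2t}+O(t^2\lambda_{1t}^{2/3}),\qquad Y_{2t}=\mu_t+O(t^5\lambda_{2t}^{2/3}), \tag{8}$$
$$Y_{it}\le t^6\lambda_{it},\qquad|\lambda_{t+1}|\le t^7|\lambda_t|,\qquad\lambda_{t+1}\ge t^{-7}G\lambda_t. \tag{9}$$
For the last inequality, note that $N_t(u)\ge u/2$ when $u\ge8t^6$, and $\omega\ge t^{-7}ub_1$ otherwise.

Each step of (1)–(2) maps bounded sets to bounded sets, so (9) yields $|\lambda_t|\le\exp(t^{3/2})$. If $\lambda_{1t}\ge t^2$, then (7) gives $Y_{2t}\le\mu_t+t^2\mu_t^{2/3}<1$. Thus
$$\lambda_{1t}\ge t^2\quad\Longrightarrow\quad Y_{2t}=0. \tag{10}$$

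**Step 2: feedback prevents growth.** Suppose that $e_1^\top G^jb_2>0$ for every odd $j\ge3$. We show that (i) holds.

If it fails, there are arbitrarily large $t$ with $|\lambda_t|=\max_{s\le t}|\lambda_s|\ge e^{\epsilon t}$. Put $n=\lfloor\sqrt t\rfloor$. By (9), $|\lambda_s|\ge e^{\epsilon t/2}$ for $t-n\le s<t$. Call such an $s$ *active* if $Y_{2s}>|\lambda_s|^{2/3}$. By (8), every inactive step multiplies the norm by at most a fixed $r<1$. There must be at least five active times, since otherwise
$$|\lambda_t|\le t^{28}r^{n-4}|\lambda_{t-n}|<|\lambda_{t-n}|.$$

Three active times have the same parity. So there are active times $s<s'$ for which $j=s'-s-1$ is odd and at least $3$. The positive number $e_1^\top G^jb_2$ is at least the $(j+1)$-th power of the smallest positive entry of $G$ and $b_2$. Hence, by (9),
$$\lambda_{1s'}\ge t^{-7j}\,e_1^\top G^jb_2\,Y_{2s}\ge t^{-Cn}e^{\epsilon t/3}\ge t^2.$$
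Now (10) gives $Y_{2s'}=0$, a contradiction.

**Step 3: the two remaining patterns.** Suppose instead that $(G^j)_{11}\beta_{12}+(G^j)_{12}\beta_{22}=0$ for some odd $j\ge3$. Note that $b_2\ne0$, because $\rho(G)<\rho(A+B)$.

*Type I: $\alpha_{12}=0$.* Then $\alpha_{11}>0$, because $e_1^\top A^2\ne0$. So $\beta_{12}=0$, and $\rho(A+B)>1$ forces $\beta_{22}>0$. The first coordinate is autonomous, and (8) gives $\lambda_{1,t+1}\le\max(\lambda_{1t},t^C)$. Hence $\lambda_{1t}\le t^C$. Put $d=1$.

*Type II: $\alpha_{12}>0$.* Since $G^2\ne0$, one of $G_{11},G_{21},G_{22}$ is positive, so $(G^j)_{12}>0$. Hence $\beta_{22}=0<\beta_{12}$ and $(G^j)_{11}=0$, which gives $G_{11}=G_{21}G_{22}=0$. If $G_{21}$ were zero, we would have $\rho(A+B)=\alpha_{22}<1$. So $G_{21}>0=G_{22}$, and
$$\lambda_{1,t+1}=\omega_1+\alpha_{12}\lambda_{2t}+\beta_{12}Y_{2t},\qquad\lambda_{2,t+1}=\omega_2+\alpha_{21}\lambda_{1t}+\beta_{21}Y_{1t}. \tag{11}$$
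Put $d=2$. By (9) and (11), $\lambda_{i,t+2}\le t^C\lambda_{it}$ for $i=1,2$. If $m_t=\min(\lambda_{1t},\lambda_{2t})$ is at least $t^7$, then $Y_{2t}=Y_{2,t+1}=0$ by (10), and
$$\lambda_{i,t+2}=\{\rho(G)^2+o(1)\}\lambda_{it}\le\lambda_{it}.$$
Hence $m_{t+2}\le\max(m_t,t^C)$ in all cases, and so $m_t\le t^C$.

In both types, $\lambda_{2,t+d}\le t^C\lambda_{2t}$.

**Step 4: a stationary growth factor.** Let $H_t(y)=\omega+Ay+b_1N_t(y_1)$ and $H_{s,t}=H_{t-1}\circ\dots\circ H_s$. These maps are non-decreasing, and
$$E\,H_{s,t}(y)=\sum_{i<t-s}G^i\omega+G^{t-s}y.$$
As $s\to-\infty$, $H_{s,t}(0)$ therefore increases to an integrable limit $\tilde\lambda_t$, which is a fixed function of $N_{t-1},N_{t-2},\dots$

Take $s=t-2\lfloor\sqrt t\rfloor$ and $\bar y=(\exp(t^{1/3}),0)^\top$. The non-negative vectors $H_{s,t}(\bar y)-H_{s,t}(0)$ and $\tilde\lambda_t-H_{s,t}(0)$ have means $O(\exp(t^{1/3})\|G\|^{t-s})$. By monotonicity, Markov's inequality and Borel–Cantelli, almost surely for large $t$,
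$$|H_{s,t}(y)-\tilde\lambda_t|\le t^{-3}\quad\text{for all }0\le y\le\bar y. \tag{12}$$

Define
$$\Lambda_t=\begin{cases}\alpha_{22}+\beta_{22}M_t(\tilde\lambda_{1t})&\text{in Type I},\\ G_{21}\{\alpha_{12}+\beta_{12}M_t(\tilde\lambda_{1t})\}&\text{in Type II}.\end{cases}$$
The coefficient of $M_t$ is positive and $\log M_t(\tilde\lambda_{1t})$ is integrable, so $\gamma=E\log\Lambda_t$ is finite. Since $\Lambda_t$ is a fixed function of a shifted i.i.d. sequence, the ergodic theorem applies to $\log\Lambda_t$ along each residue class modulo $d$. In particular, $\Lambda_t=e^{o(t)}$. We claim that
$$\lambda_{2t}\ge e^{\epsilon t}\quad\Longrightarrow\quad\lambda_{2,t+d}=\{1+o(1)\}\,\Lambda_t\lambda_{2t}. \tag{13}$$

Assume that $\lambda_{2t}\ge e^{\epsilon t}$. We first check that $\lambda_{1s},\lambda_{1t}\le t^C$ and that $\lambda_{1t}$ is the first coordinate of $H_{s,t}(\lambda_{1s},0)$. In Type I this is immediate from Step 3. In Type II we have $\lambda_{2u}\ge e^{\epsilon t/2}$ for $u=s,s+2,\dots,t$. Thus $\lambda_{1u}=m_u\le t^C$, and $Y_{2,u+1}=0$ by (10) and (11). By (11), these are the only second counts that enter the passage from $\lambda_{1s}$ to $\lambda_{1t}$.

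Now (12), together with (3) applied at $\tilde\lambda_{1t}$, gives $N_t(\lambda_{1t})=N_t(\tilde\lambda_{1t})$ and $M_t(\lambda_{1t})=\{1+o(1)\}M_t(\tilde\lambda_{1t})$. Applying (8) $d$ times, we obtain
$$\lambda_{2,t+d}=\{1+o(1)\}\Lambda_t\lambda_{2t}+O(t^C\lambda_{2t}^{2/3}).$$
The last term is negligible because $\Lambda_t=e^{o(t)}$. This proves (13).

**Step 5: conclusion.** Decreasing $\epsilon$ if necessary, assume that $\nu=\gamma/d-\epsilon\ne0$. Let (13) and the bounds of Step 3 hold from time $t_0$ on, and put $D_t=\log\lambda_{2t}-\epsilon t$. Suppose that $s\ge t_0$, that $s\equiv t\pmod d$, and that $D_s,D_{s+d},\dots,D_{t-d}\ge0$. Then (13) and the ergodic theorem give
$$D_t=D_s+\nu(t-s)+o(t), \tag{14}$$
where the error is uniform in $s$ and $z$.

Suppose that $\nu<0$. Given $t$ with $D_t\ge0$, take the smallest $s$ as above. Either $s<t_0+d$ or $D_{s-d}<0$, so $D_s=O(\log t)$ by Step 3. Then (14) gives $D_t\le o(t)$, and (i) holds.

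Suppose that $\nu>0$ and (i) fails. Choose $s\ge t_0$ with $D_s^x>\epsilon s$, so large that the error in (14) is at most $\min(\epsilon,\nu)t$ in absolute value for all $t\ge s$. By the continuity that followed from (4), $D_s^z>\epsilon s$ for all $z$ in a neighborhood of $x$. Induction in (14) then gives $D_t^z\ge0$ for $t=s+d,s+2d,\dots$ The bound $|\lambda_{t+1}|\le t^7|\lambda_t|$ covers the other times, and (ii) holds. ∎

### 2.3 The earlier argument and its limitations

Display (5) of PBO uses the inequality $|ab-a'b'|\le|a-a'|\max(b,b')$ for non-negative numbers. This fails when $a=a'>0$ and $b\ne b'$. The resulting bound, their display (6), would imply that $\mathrm{BCP}(\lambda_1,\lambda_2,\phi)$ does not depend on $\lambda_2$.

No other uniform total variation bound can replace it when $\phi\neq0$. As $\lambda_2\to\infty$, the ratio $Z_2/\lambda_2$ concentrates at $e^{\phi Z_1-c\lambda_1}$. So the laws with $\lambda_1=1$ and $\lambda_1=1+\eta$ become mutually singular in the limit, for every $\eta>0$.

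PBO also spell out the e-chain property with a single tolerance for all pairs of initial values. Read literally, this asks for equicontinuity uniformly over the whole quadrant, which is more than the standard definition requires. That version is false, even when $A$ is diagonal and $\|A\|_1+\|B\|_1<1$.

**Proposition 2.7.** *Let $\phi=\log2$, $\omega=(1,1)^\top$, $A=\mathrm{diag}(2^{-1},2^{-10})$, $\beta_{12}=1/4$, and let the other entries of $B$ be zero. Let $g\in\mathcal H$ take values in $[0,1]$ and equal $1$ on $[0,17]\times[0,3]$. Then, for every $\eta\in(0,1/10)$,*
$$\sup_{k\ge1}\ \sup_{x\in(0,\infty)^2}|P^kg(x)-P^kg(x+\eta e_1)|\ge3/4.$$

*Proof.* Put $a=\log_2e-1>0$, so that $\log_2M_t(u)=-au+N_t(u)-u$. For large $L$, take $x_2=2^L$ and $x_1=(L-L^{2/3})/a+O(1)$. Choose the bounded term so that $2^Le^{-x_1}$ equals $3L/(4a)$ times an integer power of $2$.

Start the chain from $x$, with $q=3/4$, or from $x+\eta e_1$, with $q=3e^{-\eta}/4$. In both cases $2/3<q\le3/4$, and $0\le\lambda_{2t}-2^{L-10t}\le2$. The estimates below hold with probability tending to one as $L\to\infty$.

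Given $\lambda_{1t}=u\ge1.2L/a$, the event $N_t(u)-u>au/12$ has probability exponentially small in $L$. Outside this event, $\mu_t\le2^{1-L/10}$. A union bound therefore gives
$$Y_{2t}=0\quad\text{for all }t\le L\text{ with }a\lambda_{1t}\ge1.2L. \tag{15}$$

At time zero, $\mu_0=(qL/a)2^J$ for an integer $J\sim L^{2/3}$ determined by $Y_{10}$. Hence $\lambda_{11}\sim(qL/a)2^{J-2}$. Since $2q>1.2$, (15) shows that the first mean follows the map $u\mapsto1+u/2$ from time $1$ to time $\tau=J-1$, when $a\lambda_{1\tau}\sim qL$. It follows that
$$\log_2\mu_\tau=(1-q)L+o(L),\qquad\log_2\lambda_{1,\tau+1}=(1-q)L+o(L).$$

Put $T=\lceil L/10\rceil$. Since $1-q\ge1/4$, (15) gives $Y_{2t}=0$ for $\tau<t\le T$. For $t\ge T$ we have $\lambda_{2t}\le3$. So, for $k\ge T$,
$$\lambda_{1k}=2^{(1-q)L-k+o(L)}+R_k,\qquad R_k=\sum_{t=T}^{k-1}2^{t+1-k}(1+Y_{2t}/4),\qquad ER_k<4.$$

Take $k=\lfloor(1-3e^{-\eta/2}/4)L\rfloor$. Starting from $x$, the first term tends to zero, and Markov's inequality gives $P^kg(x)\ge3/4-o(1)$. Starting from $x+\eta e_1$, the first term tends to infinity, so $P^kg(x+\eta e_1)\to0$. ∎

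## 3 Concluding remarks

The e-chain theorem of PBO holds in the standard sense for all $B$ and $\phi$ as soon as $\rho(A)<1$, and it cannot be strengthened to uniform equicontinuity. Their stationarity and ergodicity conclusions are correct, and they hold under $\rho(A+B)<1$.

The short part of our proof uses only the linear recursion, the scarcity of jumps near a given point, and a first moment bound. It may therefore apply to related models treated by e-chain methods, such as those of Barreto-Souza et al. (2022). Proposition 2.6, by contrast, uses the zero patterns of $2\times2$ matrices. We do not know whether the theorem holds for arbitrary $B$ in higher dimensions.
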